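# Multiobjective Duality for Sums of Ratios Below the Convex Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained multiobjective problems in $\mathbb R^n$ whose objectives are nonnegative combinations of $M$ ratios $f^p/g$, $1\le p\le2$. The functions $f$ are finite convex and the functions $g$ finite concave, with $f\ge0$ and $g>0$ on the feasible set. For $p<2$ these problems are in general nonconvex. We construct an explicit conjugate dual and bound its multiplicative gap at every minimizer of a positively weighted sum of the objectives. With $d=\min\{M,n+1\}$, the gap is at most $d^{2-p}$ when $M+1$ multipliers are used. At $p=2$ this gives the strong duality theorem of Wanka and Boţ. With $N$ multipliers, $N$ at least a constant times $M^3$, the gap is $O((1+d/\log N)^{2-p})$, and it tends to $1$ as $N\to\infty$. For $d\ge2$ this order is optimal in the worst case, up to an absolute constant, among all duals that use $N$ conjugate values of each numerator.

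*Key Words:* multiobjective duality, fractional programming, sum of ratios, conjugate duality, duality gap

## 1. INTRODUCTION

G. Wanka and R. I. Boţ [18], building on the scalar results of Scott and Jefferson [17], developed a duality theory for minimizing several ratios $f_j^2/g_j$ over a polyhedron $\{x:Cx\leqq b\}$. Their main result [18, Theorem 5.2] states that, if $b\ne0$, every properly efficient value is attained by an efficient solution of a conjugate dual. The square is essential to their argument, because it makes each ratio convex.

Our purpose is to extend this theorem to all exponents $1\le p\le2$, down to ordinary ratios $f_j/g_j$, and to objectives that are sums of ratios. As in [18], a solution is called properly efficient if it minimizes a positively weighted sum of the objectives. Let $M$ be the number of ratios, $n$ the number of variables and $d=\min\{M,n+1\}$. Under the assumptions of [18] on $f_j$ and $g_j$, we construct a dual that attains $F(\bar x)/\kappa$ for every properly efficient value $F(\bar x)$, as follows.

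| gap $\kappa$ | number of multipliers |
|---|---|
| $d^{2-p}$ | $M+1$, and one if $p=2$ |
| $40(1+d/r)^{2-p}$, for $r=1,2,\dots$ | $K4^rM\log(2Mr)$ |
| $1+\varepsilon$, for $0<\varepsilon\le1$ | $M\log(2M)\,(2/\varepsilon)^{Kd}$ |

Here and below $K$ denotes absolute constants. The gaps do not depend on the data, and they stay bounded as the number of ratios grows. For $p<2$ and $d\ge2$ we also show that no dual using a fixed finite number of conjugate values is exact on all instances. For $p<1$ no such dual has a bounded gap.

The convex case $p=2$, including $b=0$, is covered by the general theory in [5], and we claim nothing new for it. When each objective is a single ratio $f_j/g_j$, Dinkelbach's transformation gives dual characterizations of efficiency [4]. Sums of such ratios are different: their minimization is NP-hard [11], and the approximation schemes of [14] require a fixed number of ratios. Gap estimates of Shapley–Folkman type [2, 9] are additive and concern block-separable problems. We know of no earlier conjugate dual for sums of ratios with the gaps above.

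Several of our tools come from elsewhere. The factors $n+1$, obtained from Helly's theorem, and $n/\log n$, obtained by sampling, are known for minimizing the number of violated linear relations [1, 3]. The separation step in Lemma 4.1 is in the spirit of [8]. Lemma 4.2 is the compression argument of scenario optimization [6, 7]. Stable and exponential random weights are familiar from sketching [12, 19], and the lower bounds use the adversary principle of [15].

Section 2 states the problem. Section 3 introduces the scalarization and its multipliers, and Section 4 proves the scalar duality theorem. The multiobjective dual is treated in Section 5 and the lower bounds in Section 6. Section 7 derives the theorem of [18] and writes out the case of linear ratios.

## 2. PROBLEM FORMULATION

Let $\mathcal A=\{x\in\mathbb R^n:Cx\leqq b\}\neq\emptyset$, where $C$ is an $l\times n$ matrix. For $j=1,\dots,M$, let $f_j:\mathbb R^n\to\mathbb R$ be convex and $g_j:\mathbb R^n\to\mathbb R$ concave, with $f_j\ge0$ and $g_j>0$ on $\mathcal A$. Fix $p\in[1,2]$ and put
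$$s=p-1,\qquad d=\min\{M,n+1\},\qquad \varphi_j=f_j^p/g_j .$$
Let $T$ be a nonnegative $m\times M$ matrix with no zero column. We consider
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ F(x),\qquad F(x)=T\varphi(x).$$
The problem of [18] is the case $p=2$, $T=I$. Inequalities between vectors are componentwise.

Each $\varphi_j$ is continuous on $\mathcal A$. Its sublevel sets are convex, since $f_j^p-tg_j$ is convex on $\mathcal A$ for $t\ge0$. If $s>0$, then $\varphi_j^{1/s}$ is convex. Indeed, $\sigma^{p/s}\tau^{-1/s}=\tau(\sigma/\tau)^{p/s}$ is convex on $\sigma\ge0$, $\tau>0$, nondecreasing in $\sigma$ and nonincreasing in $\tau$.

**Definition 2.1.** A point $\bar x\in\mathcal A$ is *properly efficient* if it minimizes $\langle\lambda,F\rangle$ over $\mathcal A$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$. It is *weakly efficient* if no $x\in\mathcal A$ satisfies $F(x)<F(\bar x)$.

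*Remark 2.1.* For $p<2$ this notion of proper efficiency can be narrower than Geoffrion's. Other efficient solutions are treated in Theorem 5.3.

## 3. THE SCALAR OPTIMIZATION PROBLEM

For $\mu\in\operatorname{int}\mathbb R^M_+$ consider
$$(P_\mu)\qquad V=\inf_{x\in\mathcal A}\langle\mu,\varphi(x)\rangle .$$

A *multiplier* is a tuple $\omega=(a,c,u,v,\delta)$ with $a,c\in\mathbb R^M_+$, $u_j,v_j\in\mathbb R^n$, $\delta\in\mathbb R^l_+$ and $\sum_j(u_j+v_j)+C^T\delta=0$. Its value is the expression used in [18],
$$\beta(\omega)=-\langle\delta,b\rangle-\sum_j(a_jf_j)^*(u_j)-\sum_j(-c_jg_j)^*(v_j).$$
Young's inequality gives
$$\beta(\omega)\le\sum_j\big(a_jf_j(x)-c_jg_j(x)\big)\qquad(x\in\mathcal A).\tag{1}$$
Conversely, if the infimum of the right side over $\mathcal A$ is finite, it equals $\beta(\omega)$ for some multiplier with the given $a,c$ [16, Theorems 28.2 and 16.4].

We also use the following alternative [16, Theorem 21.1]. If finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on that set.

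For $a,c\ge0$ let
$$\zeta(a,c)=\sup_{\sigma\ge0}(a\sigma-c\sigma^p)\in[0,+\infty].$$
This function is nonincreasing in $c$. For $p=2$ and $c>0$ it equals $a^2/(4c)$. For $p=1$ it is $0$ if $a\le c$ and $+\infty$ otherwise.

Choose a *mode* $\nu\in\{0,s\}$. For $z\ge0$ define
$$\chi_0(z)=\mathbf 1_{\{z\ge1\}},\qquad \chi_s(z)=\min\{1,z^{1/s}\}\quad(s>0).$$
Both functions are nondecreasing and satisfy $\chi_\nu(z)\le z$. A *test* is a vector $\gamma\in\mathbb R^M_+$, and $x\in\mathcal A$ *passes* it if $\sum_j\chi_\nu(\gamma_j\varphi_j(x))<1$.

**Definition 3.1.** A multiplier $\omega$ *refutes* a finite family of tests $(\gamma^i)_{i\in R}$ if

- in mode $\nu=0$: $\ a\ne0$ and $\sum_j\zeta\big(a_j,\,c_j\max_{i\in R}\gamma^i_j\big)\le\beta(\omega)$;
- in mode $\nu=s>0$: $\ \beta(\omega)\ge|R|$ and $\zeta(a_j,c_j)\le\sum_{i\in R}(\gamma^i_j)^{1/s}$ for all $j$.

In either mode, refutation is preserved when the entries of the tests are increased.

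**Lemma 3.1.**

*(i) No point of $\mathcal A$ passes all tests of a refuted family.*

*(ii) In mode $0$, if no point of $\mathcal A$ passes all tests of a family, then some multiplier refutes it.*

*(iii) In mode $s>0$, if $\sum_{i\in R}\sum_j(\gamma^i_j\varphi_j)^{1/s}\ge|R|$ on $\mathcal A$, then some multiplier refutes the family.*

*Proof.* Write $\gamma_j=\max_{i\in R}\gamma^i_j$ and, if $s>0$, $\alpha_j=\sum_{i\in R}(\gamma_j^i)^{1/s}$.

(i) Suppose that $x$ passes all tests in mode $0$. For each $j$ there is $\sigma_j>f_j(x)$ with $\gamma_j\sigma_j^p\le g_j(x)$. Hence $a_jf_j(x)-c_jg_j(x)\le\zeta(a_j,c_j\gamma_j)$, with strict inequality if $a_j>0$. Summing contradicts (1).

In mode $s>0$ we have, on $\mathcal A$,
$$a_jf_j-c_jg_j\le\zeta(a_j,c_j)\,\varphi_j^{1/s}.$$
This is clear where $f_j=0$. Elsewhere put $z=\varphi_j^{1/s}$ and $\sigma=f_j/z$, so that $f_j=z\sigma$ and $g_j=z\sigma^p$. Now (1) gives $|R|\le\sum_j\alpha_j\varphi_j(x)^{1/s}$, which is impossible if $x$ passes every test.

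(ii) The system $f_j(x)<\sigma_j$, $\gamma_j\sigma_j^p<g_j(x)$, $j=1,\dots,M$, has no solution in $\mathcal A\times\mathbb R^M_+$. So there are $a,c\ge0$, not both zero, with
$$\sum_j\big(a_jf_j(x)-c_jg_j(x)\big)\ge\sum_j\big(a_j\sigma_j-c_j\gamma_j\sigma_j^p\big)$$
on that set. Taking $\sigma=0$ shows that $a\ne0$. Take the supremum over $\sigma$ and apply the converse of (1).

(iii) Minimize $\sum_j\alpha_j\sigma_j^{p/s}\tau_j^{-1/s}$ over $x\in\mathcal A$, $\sigma\ge0$, $\tau>0$, subject to $f_j(x)\le\sigma_j$ and $\tau_j\le g_j(x)$. This convex program has value at least $|R|$, and the last $2M$ constraints satisfy Slater's condition. Thus there are $a,c\ge0$ with
$$\sum_j\big(a_jf_j(x)-c_jg_j(x)\big)+\sum_j\big(\alpha_j\sigma_j^{p/s}\tau_j^{-1/s}-a_j\sigma_j+c_j\tau_j\big)\ge|R|$$
for all $x\in\mathcal A$, $\sigma\ge0$, $\tau>0$. Each term of the second sum is positively homogeneous and bounded below, so its infimum is $0$. Taking $\tau_j=\sigma_j^p$ gives $\zeta(a_j,c_j)\le\alpha_j$. The first sum is at least $|R|$ on $\mathcal A$, and the converse of (1) applies. ∎

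## 4. DUALITY FOR THE SCALARIZED PROBLEM

The dual variables are a mode $\nu$, integers $1\le r\le L$, and finitely many *batches* $k=1,\dots,B$, where $B=0$ is allowed. Batch $k$ consists of a weight $w_k\ge0$, tests $\gamma^{k,1},\dots,\gamma^{k,L}$, and a multiplier $\omega^{k,R}$ for each $r$-element set $R\subseteq\{1,\dots,L\}$. The dual problem is
$$(D_\mu)\qquad\sup\ (L-r+1)\sum_kw_k$$
subject to
$$\omega^{k,R}\text{ refutes }(\gamma^{k,i})_{i\in R}\quad\text{for all }k,R,\tag{2}$$
$$\sum_kw_k\sum_{i=1}^L\chi_\nu(\gamma^{k,i}_jy)\le\mu_jy\quad\text{for all }j\text{ and all }y\ge0.\tag{3}$$
The *size* of a feasible point is the number of distinct multipliers in it.

*Remark 4.1.* It suffices to check (3) at the finitely many points $y=1/\gamma_j^{k,i}$ with $\gamma_j^{k,i}>0$. In mode $0$ the left side is a step function that jumps only at these points. In mode $s>0$ it is continuous, vanishes at $0$, is convex between consecutive points and is constant after the last. So the dual has finitely many explicit constraints.

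**THEOREM 4.1.** *Every feasible point of $(D_\mu)$ has value at most $V$.*

*Proof.* By Lemma 3.1(i), a point $x\in\mathcal A$ passes at most $r-1$ tests of each batch. Hence $\sum_i\sum_j\chi_\nu(\gamma_j^{k,i}\varphi_j(x))\ge L-r+1$. Multiply by $w_k$, sum over $k$, and use (3) with $y=\varphi_j(x)$. ∎

We begin the opposite estimate with $L=r=1$ and $\nu=s$. Let $\Gamma$ be the set of tests that no point of $\mathcal A$ passes. It is closed, and $\Gamma+\mathbb R^M_+\subseteq\Gamma$. By Lemma 3.1 every test in $\Gamma$ is refuted by some multiplier. Since $\chi_\nu(z)\le z$,
$$\text{tests }\gamma^k\in\Gamma\text{ and weights }w_k\ge0\text{ with }\textstyle\sum_kw_k\gamma^k\leqq\mu\text{ give a feasible point of }(D_\mu).\tag{4}$$

**Lemma 4.1.** *Let $\Lambda\subseteq\mathbb R^M_+$ be compact and convex, and suppose that $\max_{\xi\in\Lambda}\langle\xi,\varphi(x)\rangle\ge d^{2-p}$ for all $x\in\mathcal A$. Then $\Lambda$ meets $\operatorname{conv}\Gamma$.*

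*Proof.* First we claim that if $y>0$ and no $x\in\mathcal A$ has $\varphi(x)<y$, then some $\gamma\in\Gamma$ has $\langle\gamma,y\rangle\le d^{2-p}$.

By Helly's theorem there is a set $J$ with $|J|\le d$ such that the inequalities $\varphi_j(x)<y_j$, $j\in J$, have no common solution in $\mathcal A$. Put $\gamma_j=0$ outside $J$. If $p=1$, put $\gamma_j=1/y_j$ on $J$. If $p>1$, the alternative gives a probability vector $\pi$ on $J$ with $\sum_{j\in J}\pi_j(\varphi_j/y_j)^{1/s}\ge1$ on $\mathcal A$. Put $\gamma_j=\pi_j^s/y_j$. Then $\gamma\in\Gamma$ and $\langle\gamma,y\rangle=\sum_j\pi_j^s\le|J|^{1-s}$. This proves the claim. Applying it to a small $y>0$ shows that $\Gamma\ne\emptyset$.

Next, $\operatorname{conv}\Gamma$ is closed. Write the members of a convergent sequence as convex combinations of $M+1$ tests. The weighted terms are nonnegative, hence bounded, so along a subsequence the weights and the weighted terms converge. Tests with positive limiting weight converge in $\Gamma$. The others contribute a nonnegative vector, which can be absorbed because $\Gamma+\mathbb R^M_+\subseteq\Gamma$.

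If $\Lambda$ missed $\operatorname{conv}\Gamma$, strong separation would give $y$ with $\max_\Lambda\langle\xi,y\rangle<\inf_\Gamma\langle\gamma,y\rangle$. Necessarily $y\ge0$. After a small increase and a rescaling we have $y>0$ and
$$\max_\Lambda\langle\xi,y\rangle<d^{2-p}<\inf_\Gamma\langle\gamma,y\rangle .$$
The first inequality excludes $\varphi(x)<y$. The second then contradicts the claim. ∎

Smaller gaps will come from random batches. A *$\theta$-box* is a random vector $t$ with independent entries satisfying $\mathbb P(t_j\ge y)=e^{-\theta\mu_jy}$ for $y\ge0$. The componentwise minimum of $r$ independent $\theta$-boxes is an $r\theta$-box.

**Lemma 4.2.** *Let $t^1,\dots,t^L$ be independent $\theta$-boxes, and let $d\le r\le L$. The probability that some $x\in\mathcal A$ satisfies $\varphi(x)\leqq t^i$ for at least $r$ indices $i$ is at most*
$$\binom Ld\,\mathbb P\big(\operatorname{Bin}(L-d,e^{-\theta V})\ge r-d\big).$$
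*In particular, a single $\theta$-box $t$ satisfies*
$$\mathbb P\big(\exists x\in\mathcal A:\varphi(x)\leqq t\big)\le4^de^{-\theta V/2}.\tag{5}$$

*Proof.* Call an index set $I$ consistent if the closed convex set $\mathcal A_I=\{x\in\mathcal A:\varphi(x)\leqq t^i,\ i\in I\}$ is nonempty. For consistent $I$ define $y_I$ as follows. If $d=M$, let $y_I=\min_{i\in I}t^i$. Otherwise let $y_I=\varphi(x_I)$, where $x_I$ is the point of least norm in $\mathcal A_I$. In both cases $y_I$ depends only on $(t^i)_{i\in I}$, and
$$\langle\mu,y_I\rangle\ge V,\qquad y_I\leqq t^i\quad(i\in I).$$
(Consistency is an $F_\sigma$ condition. The point $x_I$ is measurable, being the limit of the points obtained by rounding the boxes up to dyadic grids.)

Every consistent $R$ with $|R|=r$ contains a set $I$ with $|I|=d$ and $y_I=y_R$. For $d=M$ this is clear. For $d=n+1$, apply Helly's theorem to the sets $\mathcal A_{\{i\}}$, $i\in R$, together with the open ball $\{\|x\|<\|x_R\|\}$.

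Fix $I$ and condition on its boxes. Each remaining box independently satisfies $t^i\geqq y_I$ with probability $e^{-\theta\langle\mu,y_I\rangle}\le e^{-\theta V}$, and at least $r-d$ of them must do so. A union bound over $I$ proves the first assertion. For (5), write $t$ as the minimum of $2d$ independent $\theta/(2d)$-boxes and take $L=r=2d$. ∎

For $0<s<1$ there is a positive random variable $S$ with $\mathbb Ee^{-zS}=e^{-z^s}$ for $z\ge0$ [10, Section XIII.6]. A sum of $r$ independent copies has the law of $r^{1/s}S$. The next lemma is what produces the exponent $2-p$ for random batches.

**Lemma 4.3.** *Let $0<s<1$, let $S_1,\dots,S_M$ be independent copies of $S$, and put $Z_\theta(x)=\sum_jS_j(\theta\mu_j\varphi_j(x))^{1/s}$. Then*
$$\mathbb E\exp\big(-\inf_{\mathcal A}Z_\theta\big)\le4^de^{-\theta V/2}.$$

*Proof.* Take standard exponential variables $E_j$, independent of each other and of the $S_j$. Put $t_j=(E_j/S_j)^s/(\theta\mu_j)$. Then
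$$\mathbb P(t_j\ge y\mid S_j)=\exp\big(-S_j(\theta\mu_jy)^{1/s}\big).$$
Taking expectations shows that $t$ is a $\theta$-box. Given all the $S_j$, a fixed $x$ satisfies $\varphi(x)\leqq t$ with probability $e^{-Z_\theta(x)}$. The conditional probability of the event in (5) is therefore at least $\sup_{x\in\mathcal A}e^{-Z_\theta(x)}$. Take expectations and apply (5). ∎

**Lemma 4.4.** *Let $0<\eta\le1/8$ and $\vartheta>0$. Let $\gamma^1,\dots,\gamma^L$ be random tests such that*
$$\mathbb E\chi_\nu(\gamma_j^iy)\le\vartheta\mu_jy\qquad\text{for all }i,j\text{ and }y\ge0 .$$
*Suppose that, on an event of probability at least $1-\eta$, all $r$-element subfamilies can be refuted using at most $N_0$ multipliers in total. Then $(D_\mu)$ has a feasible point of size at most $KN_0M\eta^{-1}\log(2LM/\eta)$ and value*
$$\frac{L-r+1}{L\vartheta}\cdot\frac{1-2\eta}{1+2\eta}.$$

*Proof.* We have $\mathbb P(\gamma^i_j\ge z)\le\mathbb E\chi_\nu(\gamma^i_j/z)\le\vartheta\mu_j/z$. So there is an event $\Omega$ of probability at least $1-2\eta$ on which the refutations exist and every $\gamma^i_j$ is at most $LM\vartheta\mu_j/\eta$.

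Let $G_j=\{\eta\vartheta\mu_j(1+\eta)^k:0\le k\le k_0\}$, where $k_0$ is the least integer with $(1+\eta)^{k_0}\ge LM/\eta^2$. On $\Omega$, round each $\gamma^i_j$ up to the nearest $\hat\gamma^i_j\in G_j$. The refutations remain valid. Since $\hat\gamma^i_j\le\max\{(1+\eta)\gamma^i_j,\ \eta\vartheta\mu_j\}$,
$$\mathbb E\big[\chi_\nu(\hat\gamma_j^iy)\mid\Omega\big]\le\frac{1+2\eta}{1-2\eta}\,\vartheta\mu_jy .$$

Consider the vector with entries $\sum_i\chi_\nu(\hat\gamma^i_j/z)$, indexed by $j$ and $z\in G_j$. It takes finitely many values. By Carathéodory's theorem, its conditional mean is a convex combination of at most $M(k_0+1)+1$ of them. Keep the corresponding batches, and scale their weights to have sum $(1-2\eta)/((1+2\eta)L\vartheta)$. Then (3) holds at every $y=1/z$ with $z\in G_j$, and hence everywhere by Remark 4.1. ∎

**THEOREM 4.2.** *In each of the following cases, $(D_\mu)$ has a feasible point of value at least $V/\kappa$ and size at most $N$:*

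*(a) $\kappa=d^{2-p}$ and $N=M+1$, with $N=1$ if $p=2$;*

*(b) $\kappa=40(1+d/r)^{2-p}$ and $N=K4^rM\log(2Mr)$, for any integer $r\ge1$;*

*(c) $\kappa=1+\varepsilon$ and $N=M\log(2M)(2/\varepsilon)^{Kd}$, for any $\varepsilon\in(0,1]$.*

*Proof.* If $V=0$, take no batches. Assume $V>0$.

(a) Lemma 4.1 with $\Lambda=\{\kappa\mu/V\}$ shows that $\kappa\mu/V$ is a convex combination of $M+1$ tests in $\Gamma$. Multiply by $V/\kappa$ and use (4). For $p=2$ the set $\Gamma$ is an intersection of half-spaces, so one test suffices.

(b) For $p=2$ use (a). Otherwise put
$$L=2r,\qquad\rho=1+d/r,\qquad\theta=7\rho^{2-p}/V .$$

Suppose that $1<p<2$. Use mode $s$ and $\gamma^i_j=\theta\mu_j(S^i_j)^s$, where the $S^i_j$ are independent copies of $S$. For $|R|=r$ let $W_R=\sum_{i\in R}\sum_j(\gamma^i_j\varphi_j)^{1/s}$. The random function $\rho W_R$ has the law of $Z_{\theta'}$, where $\theta'=r\rho^s\theta=7(r+d)/V$. Since $\rho r=r+d$, Markov's inequality and Lemma 4.3 give
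$$\mathbb P\big(\inf_{\mathcal A}W_R<r\big)\le e^{r+d}\,4^d\,e^{-7(r+d)/2}.\tag{6}$$
Outside this event, Lemma 3.1(iii) provides a refutation. Moreover, $\min\{1,z\}\le1.6(1-e^{-z})$ for $z\ge0$, so
$$\mathbb E\chi_s(\gamma^i_jy)\le1.6\,(1-e^{-\theta\mu_jy})\le1.6\,\theta\mu_jy .$$

Suppose that $p=1$. Use mode $0$ and $\gamma^i_j=1/t^i_j$, where the $t^i$ are independent $\theta$-boxes. Then $\mathbb E\chi_0(\gamma_j^iy)\le\theta\mu_jy$. Apply (5) to the $r\theta$-box $\min_{i\in R}t^i$. By Lemma 3.1(ii), the probability that $R$ has no refutation is again at most the right side of (6).

In both cases there are at most $4^r$ sets $R$, so the total probability of failure is at most $(4e^{-5/2})^{r+d}<1/8$. Apply Lemma 4.4 with $\eta=1/8$, $\vartheta=1.6\,\theta$ and $N_0=4^r$. The resulting value is at least $3/(16\theta)\ge V/\kappa$.

(c) Use mode $0$ and $\gamma^i_j=1/t^i_j$ with independent $\theta$-boxes, where
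$$Q=\lceil100/\varepsilon\rceil,\quad\eta=1/Q,\quad\theta=\eta/V,\quad L=dQ^4,\quad r=L-d(Q^3-2Q^2).$$
Let $X$ have the law $\operatorname{Bin}(L-d,1-e^{-\eta})$. Then $\mathbb EX\ge L\eta(1-\eta)$, and
$$L-r=L\eta(1-2\eta)\le(1-\eta)\,\mathbb EX .$$
By Lemma 4.2 and Chernoff's bound, the probability that some point passes $r$ tests is at most
$$\binom Ld\mathbb P(X\le L-r)\le(eQ^4)^d\,e^{-\eta^2\mathbb EX/2}\le\big(eQ^4e^{-(Q-1)/2}\big)^d\le\eta .$$

Outside this event, any $r$ tests include $d$ tests that no point passes together. For $d=n+1$ this is Helly's theorem. For $d=M$, choose for each $j$ a test with the largest $j$-th entry. In mode $0$, a multiplier refuting these $d$ tests refutes all $r$. Thus Lemma 4.4 applies with $N_0=\binom Ld\le(eQ^4)^d$ and $\vartheta=\theta$. It gives the stated size and a value of at least
$$V\frac{(1-2\eta)^2}{1+2\eta}\ge V(1-6\eta)\ge\frac V{1+\varepsilon}.\qquad∎$$

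*Remark 4.2.* In (a) and (b), the numbers of variables and constraints are polynomial in $N$, $n$, $M$ and $l$. In (c), one multiplier serves many sets $R$, and $N$ counts only the distinct multipliers.

## 5. THE MULTIOBJECTIVE DUAL PROBLEM

Since $T$ has no zero column, $T^T\lambda>0$ whenever $\lambda>0$. We define
$$(D)\qquad\operatorname{v-max}\ h$$
over $h\in\mathbb R^m$, $\lambda\in\operatorname{int}\mathbb R^m_+$ and the feasible points of $(D_{T^T\lambda})$, subject to
$$\langle\lambda,h\rangle\le(L-r+1)\sum_kw_k .$$
This way of passing from a scalar dual to a vector dual goes back to Jahn [13].

**THEOREM 5.1.** *For every $x\in\mathcal A$ and every feasible point of $(D)$ we have $\langle\lambda,h\rangle\le\langle\lambda,F(x)\rangle$. In particular, $F(x)\leqq h$ implies $F(x)=h$.*

*Proof.* Apply Theorem 4.1 with $\mu=T^T\lambda$, and use $\lambda>0$. ∎

**THEOREM 5.2.** *Let $1\le p\le2$, let $\bar x$ be properly efficient for $(P)$, and let $(\kappa,N)$ be any of the pairs in Theorem 4.2. Then $(D)$ has a feasible point of size at most $N$ with*
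$$h=F(\bar x)/\kappa ,$$
*and no feasible value $h'$ satisfies $h'\geqq\kappa h$, $h'\ne\kappa h$. In particular, $F(\bar x)$ is a limit of dual values for every $p\in[1,2]$. For $p=2$ it is the value of an efficient dual solution of size at most one.*

*Proof.* Let $\lambda$ be the weight vector associated with $\bar x$, and put $\mu=T^T\lambda$. Then $V=\langle\lambda,F(\bar x)\rangle$. Theorem 4.2 gives a feasible point of $(D_\mu)$ with value at least $V/\kappa=\langle\lambda,h\rangle$. The assertion about $h'$ is Theorem 5.1. The last two assertions follow from cases (c) and (a). ∎

The first of the three gaps persists, up to an arbitrarily small loss, without proper efficiency.

**THEOREM 5.3.** *Let $\bar x$ be weakly efficient with $F(\bar x)>0$, and let $\kappa>d^{2-p}$. Then $(D)$ has a feasible point of size at most $M+1$ with $h=F(\bar x)/\kappa$.*

*Proof.* Put $z=F(\bar x)$ and $\Lambda=\{T^T\lambda:\lambda\geqq0,\ \langle\lambda,z\rangle=d^{2-p}\}$. For each $x\in\mathcal A$ there is an $i$ with $F_i(x)\ge z_i$, so Lemma 4.1 applies. Hence some $T^T\lambda\in\Lambda$ is a convex combination of $M+1$ tests in $\Gamma$. Increase all entries of $\lambda$ until $\langle\lambda,z\rangle=\kappa$. By (4) we obtain a feasible point with $\sum_kw_k=1=\langle\lambda,z/\kappa\rangle$. ∎

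*Remark 5.1.* The factor $d^{2-p}$ in Theorem 5.3 cannot be lowered for $(D)$, whatever the size. Take $T=I$ and $\varphi_j=x_j^p/(x_j+\epsilon)$ on the standard simplex with $d$ vertices. Its centre is efficient, and each objective there tends to $d^{1-p}$ as $\epsilon\downarrow0$. Theorem 5.1 at the vertices gives $\langle\lambda,h\rangle\le\min_j\lambda_j\le\frac1d\sum_j\lambda_j$. In the limit this forces $\kappa\ge d^{2-p}$.

## 6. LOWER BOUNDS FOR THE GAP

Fix $n,m,M,p$. Consider any rule that assigns a dual problem with values $h\in\mathbb R^m$ to each instance of $(P)$ and satisfies weak duality: $F(x)\leqq h$ implies $F(x)=h$.

We say that a dual feasible point *uses $N$ conjugate values* if, for each $j$, there are at most $N$ points with the following property. The dual point stays feasible, with the same value, whenever $f_j$ is replaced by an admissible numerator whose conjugate agrees with $f_j^*$ at those points. All other data may be used without restriction. A point of $(D)$ of size $N$ has this property, because $(af)^*(u)=af^*(u/a)$ for $a>0$. The points of the dual in [18] have it with $N=1$.

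Let $\kappa_N$ be the infimum of the numbers $\kappa$ for which some such rule provides, for every instance and every properly efficient $\bar x$, a point that uses $N$ conjugate values and has $h\geqq F(\bar x)/\kappa$.

**THEOREM 6.1.** *Let $N\ge1$.*

*(i) If $1\le p\le2$ and $d\ge2$, then $\displaystyle\kappa_N\ge\frac1{16}\Big(\frac{d-1}{1+8\log N}\Big)^{2-p}$.*

*(ii) If $1\le p<2$ and $d\ge2$, then $\kappa_N\ge1+c_pN^{-2/(d-1)}$, where $c_p>0$ depends only on $p$.*

*(iii) If $(P)$ is considered with $0<p<1$, then $\kappa_N=+\infty$, already for $n=M=1$.*

*Proof.* Let all entries of $T$ be $1$, so that every objective equals $\Phi=\sum_j\varphi_j$. The sets $\mathcal A$ below are compact. Hence $\Phi$ attains its minimum $V$, and its minimizers are properly efficient.

In each example $f_M\ge0$ on $\mathbb R^n$. Given points $u^1,\dots,u^N$, put
$$\ell_k=\langle u^k,\cdot\rangle-f_M^*(u^k),\qquad\tilde f=\max\{0,\ell_1,\dots,\ell_N\},$$
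omitting those $k$ with $f_M^*(u^k)=+\infty$. Since $\ell_k\le\tilde f\le f_M$, we have $\tilde f^*(u^k)=f_M^*(u^k)$ for all $k$. Let $\tilde\Phi$ be the objective with $\tilde f$ in place of $f_M$. Weak duality for the modified instance shows that $h\geqq F(\bar x)/\kappa$ is possible only if
$$\kappa\,\tilde\Phi(x)\ge V\qquad\text{for all }x\in\mathcal A .\tag{7}$$

For (i) and (ii) we may assume that $n=d-1$ and $M=d$, since dummy variables and zero ratios can be added. Put $\psi(z)=z^p/(1+z)$, let $\varphi_j(x)=\psi(x_j)$ for $j\le n$, and let $g_M=1$.

(i) Let $\mathcal A=[0,4n]^n$ and $\Delta=\{z:0\le z_j\le2/n,\ \sum_jz_j=1\}$, and put
$$f_M(x)=(n/4)^{1/p}\max\Big\{0,\ 2-\min_{z\in\Delta}\langle z,x\rangle\Big\}.$$
If at least $n/2$ coordinates of $x$ are at least $1$, then $\sum_j\psi(x_j)\ge n/4$. Otherwise the uniform distribution on the remaining coordinates lies in $\Delta$ and gives $f_M(x)^p\ge n/4$. So $V\ge n/4$.

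The function $f_M$ is the maximum of the compact convex family of affine functions $(n/4)^{1/p}\tau(2-\langle z,\cdot\rangle)$, with $\tau\in[0,1]$ and $z\in\Delta$. By the minimax theorem, each $\ell_k$ lies below one of them. Hence there are $z^1,\dots,z^N\in\Delta$ such that $\tilde f(x)=0$ whenever $\langle z^k,x\rangle\ge2$ for all $k$.

Let $q=\lfloor8\log N\rfloor+1$. Choose $j_1,\dots,j_q$ independently and uniformly from $\{1,\dots,n\}$, and put $x=(4n/q)\sum_ie_{j_i}\in\mathcal A$. The variables $nz^k_{j_i}/2$ lie in $[0,1]$ and have mean $1/2$. Hoeffding's inequality therefore gives
$$\mathbb P(\langle z^k,x\rangle<2)\le e^{-q/8}<1/N .$$
So some such $x$ has $\tilde f(x)=0$. It has at most $q$ nonzero coordinates, and their sum is $4n$. Thus
$$\tilde\Phi(x)\le\sum_{x_j>0}x_j^s\le q^{1-s}(4n)^s ,$$
and (7) gives (i).

(ii) For $1\le p<2$ we have $\psi''(z)<0$ for all large $z$. Fix a unit interval $I\subset(0,\infty)$ and constants $\alpha,H>0$ such that $\psi''\le-\alpha$ and $|\psi'|\le H$ on $I$. Let $\mathcal A=I^n$ and
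$$G(x)=V-\sum_j\psi(x_j),\qquad V=nv_0 .$$
Choose $v_0\ge\alpha$, depending only on $p$, so large that $G\ge\max\{V/2,\ 2nH^2/\alpha\}$ on $\mathcal A$. Then, on $\mathcal A$,
$$\nabla^2G^{1/p}=\frac1pG^{1/p-1}\Big(\nabla^2G-\Big(1-\frac1p\Big)\frac{\nabla G\nabla G^T}{G}\Big)\succeq\frac{\alpha}{2p}V^{1/p-1}\mathrm{Id}.$$
Let $f_M$ be the supremum of $0$ and the tangent planes of $G^{1/p}$ at points of $\mathcal A$. It is finite and convex, it equals $G^{1/p}$ on $\mathcal A$, and $\Phi\equiv V$ there.

Let $x^k$ minimize $f_M-\ell_k$ over $\mathcal A$. By strong convexity,
$$f_M(x)-\ell_k(x)\ge\frac\alpha{4p}V^{1/p-1}\|x-x^k\|^2\qquad(x\in\mathcal A).$$
A ball of radius $\varrho$ has volume at most $(2\pi e/n)^{n/2}\varrho^n$, and $2\pi e<18$. So some $x\in\mathcal A$ satisfies $\|x-x^k\|^2\ge nN^{-2/n}/18$ for all $k$. Put $c=\alpha/(72pv_0)<1$. Since $f_M(x)\le V^{1/p}$, we obtain $\tilde f(x)\le(1-cN^{-2/n})f_M(x)$. Hence
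$$\tilde\Phi(x)\le V-cN^{-2/n}G(x)\le V\big(1-\tfrac c2N^{-2/n}\big),$$
and (7) gives (ii).

(iii) Take $\mathcal A=[1,X]$, $f_1(x)=|x|^{1/p}$ and $g_1(x)=x$, so that $\Phi\equiv1$. If $u^k\le0$, then $\ell_k\le0$ on $\mathcal A$. Otherwise $\ell_k$ is the tangent at some $\xi_k>0$, and
$$\frac{\ell_k(x)}{f_1(x)}=\Big(1+\frac{z-1}p\Big)z^{-1/p},\qquad z=x/\xi_k .$$
Given $\epsilon\in(0,1)$, the right side exceeds $\epsilon$ only for $z$ in some interval $[z_1,z_2]\subset(0,\infty)$. If $X>(z_2/z_1)^N$, then some $x\in\mathcal A$ lies outside all the intervals $[\xi_kz_1,\xi_kz_2]$. At that point $\tilde\Phi(x)\le\epsilon^p$, so $\kappa\ge\epsilon^{-p}$. ∎

**COROLLARY 6.1.** *There is an absolute constant $K$ such that, for $1\le p\le2$, $d\ge2$ and $N\ge KM^3$,*
$$\frac1K\Big(1+\frac d{\log N}\Big)^{2-p}\le\kappa_N\le K\Big(1+\frac d{\log N}\Big)^{2-p}.$$
*The upper bound is achieved by $(D)$.*

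*Proof.* The lower bound follows from Theorem 6.1(i) and $\kappa_N\ge1$. For the upper bound use Theorem 5.2 in case (b), with $r=\lfloor c\log N\rfloor$ and a small absolute constant $c>0$. ∎

*Remark 6.1.* For $p<2$ and $d\ge2$, Theorems 5.2 and 6.1(ii) show that the gap $1+\varepsilon$ requires at least $(c_p/\varepsilon)^{(d-1)/2}$ conjugate values in the worst case, and that $M\log(2M)(2/\varepsilon)^{Kd}$ suffice. We have not determined the exact constant in the exponent. The bounds (i) and (ii) use sums of ratios with a nonlinear numerator. They make no assertion about affine data or about problems with one ratio per objective.

## 7. TWO SPECIAL CASES

**Squared numerators.** Let $p=2$, $T=I$ and $b\ne0$. Let $\bar x$ be properly efficient with weights $\lambda$, and put $V=\langle\lambda,F(\bar x)\rangle$. If $V>0$, the proof of Theorem 4.2(a) gives a multiplier refuting the single test $\lambda/V$, and we multiply it by $V$. If $V=0$, we take the zero multiplier. In both cases we obtain $\omega$ with $a_j^2\le4\lambda_jc_j$ and $\beta(\omega)\ge V$. By (1) at $\bar x$, in fact $\beta(\omega)=V$.

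Put
$$q_j^s=\frac{a_j}{\lambda_j},\quad q_j^t=\frac{c_j}{\lambda_j},\quad\bar u_j=\frac{u_j}{\lambda_j},\quad\bar v_j=\frac{v_j}{\lambda_j},\quad\delta_j=\frac{\delta}{\sum_i\lambda_i}+\xi_jb ,$$
where the superscripts $s,t$ are the labels of [18]. Since $b\ne0$, we can choose $\xi_j\in\mathbb R$ so that
$$-(q^s_jf_j)^*(\bar u_j)-(-q_j^tg_j)^*(\bar v_j)-\langle\delta_j,b\rangle=F_j(\bar x).$$
Summing with weights $\lambda_j$ gives $\sum_j\lambda_j\xi_j=0$. Consequently
$$\sum_j\lambda_j\delta_j=\delta\geqq0,\qquad\sum_j\lambda_j(\bar u_j+\bar v_j+C^T\delta_j)=0,\qquad(q_j^s)^2\le4q_j^t .$$
This is a feasible point of the dual in [18] with value $F(\bar x)$, and it is efficient by weak duality. Thus [18, Theorem 5.2] is recovered.

**Linear ratios.** Let $p=1$, $f_j(x)=\langle f_j',x\rangle+f_j(0)$ and $g_j(x)=\langle g_j',x\rangle+g_j(0)$. The conjugates can then be eliminated. A family $(\gamma^i)_{i\in R}$ is refuted exactly when there are $a,c,\delta\geqq0$ with $a\ne0$ and
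$$a_j\le c_j\max_{i\in R}\gamma^i_j,\qquad\sum_j(a_jf_j'-c_jg_j')+C^T\delta=0,\qquad\sum_j\big(a_jf_j(0)-c_jg_j(0)\big)\ge\langle\delta,b\rangle .$$
Take $r=\lceil\log(d+1)\rceil$ in case (b) of Theorem 5.2. Then, for any number of linear ratios, every properly efficient value is certified within a factor $O(d/\log(d+1))$ by a dual point with polynomially many real variables and elementary constraints.

## REFERENCES

1. E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoret. Comput. Sci.* **209** (1998), 237–260.
2. J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.* **1** (1976), 225–245.
3. P. Berman, M. Karpinski, Approximating minimum unsatisfiability of linear equations, *in* "Proc. 13th ACM–SIAM Symposium on Discrete Algorithms", 2002.
4. R. I. Boţ, R. Chares, G. Wanka, Duality for multiobjective fractional programming problems, *Nonlinear Anal. Forum* **11** (2006).
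5. R. I. Boţ, S.-M. Grad, G. Wanka, "Duality in Vector Optimization", Springer, Berlin, 2009.
6. G. Calafiore, M. C. Campi, The scenario approach to robust control design, *IEEE Trans. Automat. Control* **51** (2006), 742–753.
7. M. C. Campi, S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, *J. Optim. Theory Appl.* **148** (2011), 257–280.
8. R. Carr, S. Vempala, Randomized metarounding, *Random Structures Algorithms* **20** (2002), 343–352.
9. S. S. Dey, J. Xu, Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective, arXiv:2601.19003 (2026).
10. W. Feller, "An Introduction to Probability Theory and Its Applications", Vol. II, 2nd ed., Wiley, New York, 1971.
11. R. W. Freund, F. Jarre, Solving the sum-of-ratios problem by an interior-point method, *J. Global Optim.* **19** (2001), 83–102.
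12. P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, *J. ACM* **53** (2006), 307–323.
13. J. Jahn, Duality in vector optimization, *Math. Programming* **25** (1983), 343–353.
14. S. Mittal, A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Programming* **141** (2013), 103–120.
15. A. S. Nemirovsky, D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, New York, 1983.
16. R. T. Rockafellar, "Convex Analysis", Princeton University Press, Princeton, 1970.
17. C. H. Scott, T. R. Jefferson, Duality for a sum of convex ratios, *Optimization* **40** (1997), 303–312.
18. G. Wanka, R. I. Boţ, Multiobjective duality for convex ratios, *J. Math. Anal. Appl.* **275** (2002), 354–368.
19. D. P. Woodruff, Q. Zhang, Subspace embeddings and $\ell_p$-regression using exponential random variables, *in* "Proc. 26th Conference on Learning Theory", 2013.
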